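\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\one{\mathbf 1}
\def\diag{\mathrm{diag}}
\def\tr{\mathrm{tr}}
\def\lcm{\mathrm{lcm}}
\def\F{\mathcal F}

\title{Exact block designs resistant to nuisance trends and the Yeh--Bradley conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Consider an experiment in blocks of size $k$, in which the responses are affected by a common trend over the positions within a block. Yeh and Bradley conjectured in 1983 that the plots of every connected binary design with replication $r$ can be ordered so that a linear trend causes no loss of information, provided that $r(k+1)$ is even. The conjecture is known to hold for even $k$ and for balanced incomplete block designs, and to fail in general.

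We prove that it becomes true when connectedness is replaced by connectivity at least $\min\{k,36\}$. The design need not be binary or equireplicate, and if the parity condition fails, we obtain the smallest possible imbalance for all treatments at once. With no assumption on connectivity, the conjecture holds whenever $\gcd(r,k)\geq\min\{\sqrt k,79\}$, whereas it fails whenever $\gcd(r,k)=1$. For an arbitrary trend, we show that a design with sufficiently small pairwise variances can be made trend-free if and only if its replications satisfy a single divisibility condition. For a polynomial trend of degree $p$, the divisor is $\gcd(k,\lcm(1,\ldots,p+1))$. As an application, if $k$ is odd and the mean replication exceeds an absolute constant, every $D$-, $A$- or $MV$-optimal block design can be ordered so that it stays optimal under a linear trend.

\section{Introduction}\label{sIntro}

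The units of a block often have a natural order. They may be adjacent plots in a field, or runs made one after another on the same day. The responses can then drift along the block, and a design that is excellent in the usual block model can lose information to the drift. The experimenter is, however, still free to choose the order of the treatments in each block. If some order makes the treatments orthogonal to the trend, the trend costs nothing.
\bigskip

The purpose of this paper is to determine when such an order exists.

For approximate designs, nuisance effects are well understood. \cite{RosaHarman} showed that a design is optimal if it has optimal treatment proportions and satisfies linear conditions of resistance to the nuisance effects. They pass to exact designs by linear programming and a heuristic, and their last example concerns blocks with a common trend. This leaves the question of when the conditions for the trend can be met exactly, with one trial in each position.

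The question goes back to \cite{BradleyYeh}, who introduced trend-free block designs. \cite{YehBradley} conjectured that a connected binary design with block size $k$ and constant replication $r$ can be made linear trend-free, by permuting plots within blocks, if and only if $r(k+1)$ is even. \cite{Stufken} found counterexamples. The closest earlier work is that of \cite{ChaiMajumdar}, who proved the conjecture for several classes, including designs with even $k$ and balanced incomplete block designs. Nearly trend-free designs, intended for the case of odd $r(k+1)$, were studied by \cite{YBN} and \cite{Chai}. Cyclic designs were examined by \cite{LinDean}, trends of higher degree by \cite{ChaiStufken}, and a search algorithm was proposed by \cite{LinStufken}. To our knowledge, it has remained open whether any fixed amount of connectivity repairs the conjecture.
\bigskip

We show that it does. If all treatment differences stay estimable after the loss of any $35$ observations, then the parity condition is sufficient, whatever the number of treatments, the block size and the replications (Theorem \ref{tLinear}). We also determine the pairs $(r,k)$ for which the original conjecture is true, except when $\gcd(r,k)$ is an odd number between $3$ and $77$ and is smaller than $\sqrt k$ (Theorem \ref{tGcd}). For trends of any form, we prove the analogue of the conjecture for all designs whose pairwise variances lie below a threshold that depends only on the block size and the trend (Theorem \ref{tGeneral}).

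The remainder of Section \ref{sIntro} fixes the notation and the model. Section \ref{sMain} contains the main results. In Section \ref{sExamples} we apply them to standard designs and show what can happen when connectivity is low. Optimal exact designs are treated in Section \ref{sOptimal}. The proofs are collected in the appendix.

\subsection{Notation}

The set of treatments is $V=\{1,\ldots,v\}$. For $S\subseteq V$, the indicator vector of $S$ is $\one_S$, and $\one_u=\one_{\{u\}}$. For a vector $c$ and a matrix $L$ indexed by $V$, we put $c(S)=\one_S^Tc$ and $L(S)=\one_S^TL\one_S$. The Moore--Penrose inverse of $L$ is $L^+$, and $\preceq$ is the Loewner ordering. A set $A$ of numbers is \emph{symmetric} if $A=-A$. A sum of sets $A+A'$ is \emph{direct} if it has $|A||A'|$ elements. Graphs may have parallel edges and loops.

\subsection{Statistical Model}

A \emph{block design} $d$ has $b$ blocks, each consisting of $k\geq2$ plots. The plot $e$ lies in the block $B(e)$ and receives the treatment $u(e)\in V$, where $v\geq 2$. Treatment $u$ has $r_u\geq 1$ plots, and it may occur repeatedly in a block; the design is \emph{binary} if no treatment does. An \emph{arrangement} of $d$ gives each plot a position $t(e)\in\{1,\ldots,k\}$, using every position once in every block. The model of \cite{BradleyYeh} is
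\begin{equation}\label{eModel}
Y_e=\tau_{u(e)}+\eta_{B(e)}+h^T(t(e))\theta+\varepsilon_e,
\end{equation}
where $h:\{1,\ldots,k\}\to\mathbb R^D$ describes the trend and the errors are uncorrelated, with mean zero and variance $\sigma^2$. A constant can be absorbed in the block effects $\eta$, so we assume $\sum_th(t)=0$.

Without the trend, the information matrix for $\tau$ is $C=\diag(r_1,\ldots,r_v)-NN^T/k$, where $N$ is the treatment-block incidence matrix. If $a_B$ plots of the block $B$ have their treatment in $S$, then
\begin{equation}\label{eCut}
C(S)=\frac1k\sum_B a_B(k-a_B).
\end{equation}
Let $n_{ut}$ be the number of occurrences of treatment $u$ in position $t$, and put
$$s_u=\sum_tn_{ut}h(t),\qquad M=(s_1,\ldots,s_v)^T,\qquad H=\sum_th(t)h^T(t).$$
The information matrix for $\tau$ in model \eqref{eModel} is
\begin{equation}\label{eInfo}
C-b^{-1}MH^+M^T\preceq C.
\end{equation}
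Equality holds if and only if $s_u=0$ for all $u$, and the arrangement is then called \emph{trend-free}. These equations are the balance conditions of \cite{RosaHarman} for the regressor $h$. We call $d$ \emph{convertible} if it has a trend-free arrangement.

\section{Trend-Free Arrangements}\label{sMain}

\subsection{Preliminaries}

Let $\rho(h)$ be the smallest positive value of $z_1+\ldots+z_k$ over all $z\in\mathbb Z^k$ with $\sum_tz_th(t)=0$. It is defined, because the vector of ones is such a $z$.

\begin{proposition}\label{pRho}
The number $\rho(h)$ divides $k$. If $d$ is convertible, then $\rho(h)$ divides every $r_u$. For the polynomial trend of degree $p$, where $1\leq p\leq k-1$,
$$\rho(h)=\gcd\big(k,\lcm(1,\ldots,p+1)\big).$$
\end{proposition}

For $p=1$, this is the condition that every $r_u(k+1)$ be even.

We use two measures of how well a design is connected. The \emph{incidence graph} of $d$ has the treatments and the blocks as vertices, and each plot $e$ is an edge joining $u(e)$ to $B(e)$. The \emph{connectivity} $\lambda(d)$ is the largest $\lambda$ such that any two treatments are joined by $\lambda$ edge-disjoint paths in this graph. By Menger's theorem, it is the smallest number of observations whose loss makes some difference $\tau_u-\tau_{u'}$ inestimable in the model without the trend. Thus $d$ is connected if and only if $\lambda(d)\geq1$. For a connected design, we also put
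$$\nu(d)=\max_{u,u'}\,(\one_u-\one_{u'})^TC^+(\one_u-\one_{u'}),$$
so that $\sigma^2\nu(d)$ is the largest variance of an estimated difference. If $d$ is disconnected, $\nu(d)=\infty$.

\begin{proposition}\label{pLambda}
Every design satisfies $\lambda(d)\geq1/\nu(d)$.
\end{proposition}

\subsection{Linear Trend}

Here $h(t)=t-(k+1)/2$. We call $h(t(e))$ the \emph{score} of the plot $e$, so that $s_u$ is the total score of treatment $u$.

\begin{theorem}\label{tLinear}
Let $d$ be a block design with $\lambda(d)\geq\min\{k,36\}$. Then $d$ has an arrangement in which, for all treatments $u$,
$$|s_u|=\begin{cases}0,& r_u(k+1)\text{ even},\\ 1/2,& r_u(k+1)\text{ odd}.\end{cases}$$
In particular, $d$ is convertible for the linear trend if and only if all the numbers $r_u(k+1)$ are even.
\end{theorem}

Every arrangement has $s_u\equiv r_u(k+1)/2\pmod 1$. Hence the arrangement in the theorem minimizes all the $|s_u|$ simultaneously.

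The usual way to cancel a linear trend is to place each treatment symmetrically about the middle position. A treatment with odd replication then needs a middle position, and there are only $b$ of those. So symmetric arrangements do not exist, for instance, when the common replication is odd and smaller than $k$. We use three-term cancellations
$$(a_1+a_2)+(-a_2+a_3)+(-a_3-a_1)=0$$
instead. A fixed fraction of the scores can be covered by three disjoint sumsets $A_1+A_2$, $A_2+A_3$, $A_3+A_1$, and the summands can be assigned one set at a time. What remains is a problem with three parity conditions per treatment, however large $k$ is. This is why a constant connectivity suffices.

For designs of low connectivity, a common divisor of the parameters can play the same role.

\begin{theorem}\label{tGcd}
Let $k\geq3$ be odd and let the trend be linear.
\begin{enumerate}
\item[(i)] If $k,r_1,\ldots,r_v$ have a common divisor $g\geq\min\{\sqrt k,79\}$, then $d$ is convertible.
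\item[(ii)] If $\gcd(r,k)=1$, then some connected binary design with block size $k$ and constant replication $r$ is not convertible.
\end{enumerate}
\end{theorem}

Part (ii) is an elementary construction, included for comparison; the failure of the conjecture is due to \cite{Stufken}. Theorem \ref{tGcd} does not decide the conjecture for odd $k$ with $3\leq\gcd(r,k)\leq77$ and $k>\gcd(r,k)^2$. The smallest such pair is $(r,k)=(3,15)$. We do not claim that the constants $36$ and $79$ are the best possible.

\subsection{General Trends}

For other trends, the values $h(t)$ need not contain large sumsets. We prove instead that, in a design with small variances, the whole table of counts $n_{ut}$ can be prescribed, as long as it is close to uniform.

\begin{theorem}\label{tCounts}
For every $k\geq2$ there are $\epsilon_k,\gamma_k>0$ with the following property. Let $d$ have block size $k$ and $\nu(d)\leq\epsilon_k$. Let $n_{ut}$ be integers such that $\sum_tn_{ut}=r_u$ for all $u$ and
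\begin{equation}\label{eCounts}
\Big|\sum_{u\in S}\Big(n_{ut}-\frac{r_u}k\Big)\Big|\leq\gamma_k\,C(S)\quad\text{for all }S\subseteq V\text{ and all }t.
\end{equation}
Then $d$ has an arrangement in which each treatment $u$ occurs exactly $n_{ut}$ times in each position $t$.
\end{theorem}

It follows that the obstruction in Proposition \ref{pRho} is the only one for such designs.

\begin{theorem}\label{tGeneral}
For every block size $k$ and every trend $h$ there is $\epsilon(k,h)>0$ such that a design $d$ with $\nu(d)\leq\epsilon(k,h)$ is convertible if and only if $\rho(h)$ divides all its replications.
\end{theorem}

The threshold does not depend on $v$, $b$ or the replications. Unlike the bound $36$ in Theorem \ref{tLinear}, it does depend on $k$. Since $\nu(d)\leq2/\mu$, where $\mu$ is the second smallest eigenvalue of $C$, the theorem covers all designs with a sufficiently large value of the $E$-criterion.

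\section{Examples}\label{sExamples}

\subsection{Balanced Designs, Comparisons with a Control}

\begin{example}
Let $d$ be a balanced incomplete block design with replication $r$ and concurrence $\Lambda=r(k-1)/(v-1)$. To separate a set $S$, $\emptyset\neq S\neq V$, from its complement, one has to delete at least
$$\sum_B\min\{a_B,k-a_B\}\geq\sum_B\frac{a_B(k-a_B)}{k-1}=\frac{\Lambda|S|(v-|S|)}{k-1}\geq r$$
plots. By Fisher's inequality, $\lambda(d)=r\geq k$. So Theorem \ref{tLinear} contains the result of \cite{ChaiMajumdar} on these designs.

Next, $\nu(d)=2k/(\Lambda v)\leq4/r$ and $v\leq r(k-1)+1$. Therefore, for each $k$ and each $p\leq k-1$, and apart from finitely many designs, a balanced incomplete block design is convertible for the polynomial trend of degree $p$ if and only if $\gcd(k,\lcm(1,\ldots,p+1))$ divides $r$. For instance, all but finitely many such designs with $k=5$ can be freed of a cubic trend, and all but finitely many with $k=7$ of a quintic trend. \qed
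\end{example}

\begin{example}
Suppose that a control occurs in every block, and that no other treatment is repeated within a block. Each test treatment $u$ is joined to the control by $r_u$ edge-disjoint paths of length two. Hence Theorem \ref{tLinear} applies as soon as every test treatment has at least $\min\{k,36\}$ plots, regardless of how these plots are distributed among the blocks. \qed
\end{example}

\subsection{Designs with Low Connectivity}

\begin{example}
Let $k\geq5$ be odd. From the complete graph on $k+2$ vertices, remove a cycle on $k-2$ vertices and a perfect matching on the other four. Take $k$ copies of the resulting graph and $k-2$ new vertices. In each copy, match the $k-2$ vertices of degree $k-1$ to the new vertices. This gives a connected $k$-regular graph with no cut edge. It has no perfect matching, since deleting the $k-2$ new vertices leaves $k$ odd components.

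Regard the vertices as blocks and the edges as treatments. The design is binary, with $r=2$ and $\lambda(d)=2$. In a linear trend-free arrangement, the treatments in the middle positions would form a perfect matching. Thus the best constant in Theorem \ref{tLinear} lies between $3$ and $36$. \qed
\end{example}

\begin{example}
Given a connected graph, take its vertices as treatments. For each edge $uu'$, form a block $(u,u',x,y,y)$, where $x$ and $y$ are new treatments used in this block only. In a linear trend-free arrangement, $x$ has score $0$ and the plots of $y$ have opposite scores. So $u$ and $u'$ receive opposite scores from $\{\pm1,\pm2\}$, and every such choice is available. The design is therefore convertible if and only if the graph has a nowhere-zero $3$-flow. For plane graphs this is equivalent to $3$-colourability of the dual, which is NP-complete \citep{GJS}. Hence, without a condition such as that of Theorem \ref{tLinear}, deciding convertibility is NP-complete already for $k=5$. \qed
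\end{example}

\section{Constructing Optimal Exact Designs}\label{sOptimal}

By \eqref{eInfo}, a trend-free arrangement of an optimal block design is optimal in model \eqref{eModel}. This holds for any system of treatment contrasts and any Loewner isotonic criterion. For the standard criteria, the hypotheses of our theorems follow from optimality itself, so the optimal design need not be known explicitly.

Among all connected block designs with given $v$, $b$ and $k$, a design is $D$-optimal if it maximizes the product of the positive eigenvalues of $C$. It is $A$-optimal if it minimizes $\tr(C^+)$, and $MV$-optimal if it minimizes $\nu(d)$. In model \eqref{eModel}, the same criteria are applied to the matrix \eqref{eInfo}.

\begin{proposition}\label{pExchange}
Let $\zeta=(v-1)/(b(k-1))\leq1/20$. Then every $D$-, $A$- or $MV$-optimal block design satisfies $\nu(d)\leq40\zeta$.
\end{proposition}

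\begin{theorem}\label{tOptimal}
Let $\Phi$ be the $D$-, $A$- or $MV$-criterion, and assume one of the following.
\begin{enumerate}
\item[(i)] The trend is linear, $k$ is odd, and $b(k-1)\geq40\min\{k,36\}(v-1)$.
\item[(ii)] The trend satisfies $\rho(h)=1$, and $b/v$ exceeds a constant that depends only on $k$ and $h$.
\end{enumerate}
Then every $\Phi$-optimal block design is convertible, and the optimal value of $\Phi$ is the same with and without the trend. For the $D$- and $A$-criteria, the optimal exact designs in model \eqref{eModel} are precisely the trend-free arrangements of the optimal block designs.
\end{theorem}

For a polynomial trend of degree $p$, the condition $\rho(h)=1$ means that all prime factors of $k$ exceed $p+1$.

In these cases the blocks can be chosen first, ignoring the trend, and ordered afterwards without any loss. For the linear trend, the ordering can be found in polynomial time. The proof of Theorem \ref{tLinear} uses only splitting of edges, matroid intersection, Euler tours and factorization of regular graphs of even degree, all of which have polynomial algorithms (see \citealp{Schrijver}).

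\section*{Appendix}

The theorems of Hall, K\H onig and Petersen, and the matroid union and intersection theorems, can be found in \cite{Schrijver}.

\paragraph{Proof of Proposition \ref{pRho}\\}
The sums $\sum_tz_t$ of the integer solutions of $\sum_tz_th(t)=0$ form the group $\rho(h)\mathbb Z$. This group contains $k$. If $d$ is convertible, it contains $r_u$, as we may take $z_t=n_{ut}$.

For the polynomial trend, a solution with sum $r$ is a vector $z\in\mathbb Z^k$ such that
$$\sum_tz_t\binom{t-1}{i-1}=\frac rk\binom ki,\qquad i=1,\ldots,p+1.$$
The system is unitriangular in $z_1,\ldots,z_{p+1}$, so it is solvable if and only if all the right-hand sides are integers. The denominator of $\frac1k\binom ki=\frac1i\binom{k-1}{i-1}$ divides $\gcd(k,i)$. If $i$ is a power of a prime $q$ and divides $k$, then $\binom{k-1}{i-1}=\prod_{j=1}^{i-1}(k-j)/j$ is not divisible by $q$, and the denominator equals $i$. The least common multiple of the denominators is therefore $\gcd(k,\lcm(1,\ldots,p+1))$.
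\qed

\paragraph{Proof of Proposition \ref{pLambda}\\}
We may assume that $d$ is connected. Take a cut of the incidence graph with $\lambda(d)$ edges that separates treatments $u$ and $u'$, and let $S$ be the set of treatments on the side of $u$. By \eqref{eCut}, $C(S)\leq\sum_B\min\{a_B,k-a_B\}\leq\lambda(d)$. The Cauchy--Schwarz inequality gives $1=(\one_S^T(\one_u-\one_{u'}))^2\leq C(S)\nu(d)$.
\qed
\bigskip

The first part of the next lemma is essentially the theorem of \cite{ChaiMajumdar} on even block sizes.

\begin{lemma}\label{lPairing}
Let a set $P$ of plots be partitioned into groups whose sizes are multiples of $2q$. Let $A=(a_1,-a_1,\ldots,a_q,-a_q)$ be a list of real numbers, with zeros and repetitions allowed.
\begin{enumerate}
\item[(i)] If every treatment has an even number of plots in $P$, then the entries of $A$ can be assigned to the plots so that each group uses all entries equally often and each treatment has total $0$.
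\item[(ii)] If $q=1$, the same holds without the parity assumption, with totals in $\{0,a_1,-a_1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
After subdividing, we may assume that each group has size $2q$. For (i), divide the plots of each treatment into pairs. The pairs are the edges of a $2q$-regular graph on the groups. By Petersen's theorem, this graph is a union of $q$ edge-disjoint $2$-factors. Orient the cycles of the $j$-th factor, and in each of its edges give $a_j$ to the plot at the tail and $-a_j$ to the plot at the head.

For (ii), regard the groups as edges of a graph on the treatments. Every graph has an orientation in which the in-degree and out-degree of each vertex differ by at most one. Give $a_1$ to the tails and $-a_1$ to the heads.
\end{proof}

\begin{lemma}\label{lSumsets}
For every integer $n\geq19$ there are symmetric sets $A_1,A_2,A_3$ of non-zero integers such that the sums
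$$X_1=A_2+A_3,\qquad X_2=A_1+A_3,\qquad X_3=A_1+A_2$$
are direct, are pairwise disjoint, lie in $[-\frac{n-1}2,\frac{n-1}2]\setminus\{0\}$, and satisfy $|X_i|\geq n/12$ and $|X_1|+|X_2|+|X_3|\leq2n/3$.
\end{lemma}

\begin{proof}
For an even $a\geq2$, let $I=\{\pm1,\pm3,\ldots,\pm(a-1)\}$, and consider its dilates
$$A_1=(a-1)I,\qquad A_2=(a+1)I,\qquad A_3=2aI.$$
The three multipliers are pairwise coprime. If $c<c'$ are two of them, then $c'\geq a+1$. An equality $ci+c'j=ci'+c'j'$ with $i,j,i',j'\in I$ forces $c'$ to divide $(i-i')/2$, whose absolute value is at most $a-1$. So the sums are direct. None of them contains $0$, because a representation of $0$ could be negated to give a second one.

The elements of $X_3$ are even, and those of $X_1$ and $X_2$ are odd. A common element of $X_1$ and $X_2$ gives $(a-1)i+2al=(a+1)j+2al'$ with $i,j,l,l'\in I$, that is,
$$a(i-j)-(i+j)=2a(l'-l).$$
As $i-j$ is even, $2a$ divides $i+j$, and hence $j=-i$. Then $i=l'-l$ is even, a contradiction.

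Each $X_i$ has $a^2$ elements, and the largest element of their union is $(a-1)(3a+1)$. For $19\leq n\leq48$, take $a=2$. For $49\leq n\leq78$, take $a=4$ and replace $A_3$ by its subset $\{\pm8\}$; the sizes are then $8,8,16$ and the largest element is $24$. Finally, an even $a\geq4$ serves all $n$ with $6a^2-4a-1\leq n\leq12a^2$, because $3a^2\leq\frac23(6a^2-4a-1)$. These intervals cover all $n\geq79$, since $6(a+2)^2-4(a+2)-1\leq12a^2$ for $a\geq4$.
\end{proof}

\begin{lemma}\label{lDigits}
Let $X_1,X_2,X_3$ be as in Lemma \ref{lSumsets}. Let a set of plots be coloured $1,2,3$ so that, for each treatment, its numbers of plots of the three colours have the same parity. Let the plots of colour $i$ be partitioned into groups whose sizes are multiples of $|X_i|$. Then the plots of colour $i$ can be given values in $X_i$, for $i=1,2,3$, so that each group uses all values in its set equally often and each treatment has total $0$.
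\end{lemma}

\begin{proof}
We proceed in three rounds. In round $j$, we apply Lemma \ref{lPairing}(i) with the list $A_j$ to the plots whose colour is not $j$. Each treatment has an even number of them. After the round, we subdivide the groups involved according to the element of $A_j$ received.

A group of colour $i$ takes part in the two rounds $j<l$ different from $i$. Its size is a multiple of $|A_j||A_l|$, so round $j$ divides it into equal parts whose size is a multiple of $|A_l|$. Hence all rounds can be carried out, and the group receives all pairs in $A_j\times A_l$ equally often. Give each plot the sum of its two elements. Every round contributes $0$ to every treatment.
\end{proof}

We obtain the required parities from disjoint spanning trees, an idea taken from the proof of the $8$-flow theorem by \cite{Jaeger}. Here the number of plots of each colour in each block must also be preserved, so the edges of our trees are pairs of plots.

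\begin{lemma}\label{lTrees}
Let $G$ be a bipartite graph whose vertices are blocks and a non-empty set $U$ of treatments, and whose edges are plots. Assume that each block has degree at most $k$, and that any two treatments are joined by $\lambda\geq3m$ edge-disjoint paths. Then there are $m$ spanning trees on $U$ with the following properties. Each tree edge $uu'$ is represented by a pair of plots that lie in one block and have treatments $u$ and $u'$; all these pairs are disjoint; and each block contains at most $\ell=\lceil mk/\lambda\rceil$ of them.
\end{lemma}

\begin{proof}
We may assume that $|U|\geq2$ and that no block is isolated. We use the splitting theorem of \cite{Mader} (see also \citealp{Frank}): if a vertex $x$ of a connected graph has degree at least $4$ and meets no cut edge, then some two edges $xy$, $xz$ can be replaced by an edge $yz$ without changing the maximum number of edge-disjoint paths between any two vertices other than $x$.

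Apply this to the blocks until each has degree at most $3$. At every stage, a cut edge has all treatments on one side, so its other side is a single block of degree one. Thus the theorem remains applicable.

Define a weighted graph on $U$ whose edge set $E$ consists of pairs of plots. Each pair that was split off has weight $1$. If two plots remain in a block, they form a pair of weight $1$. If three remain, their three pairs have weight $1/2$ each, and we call them a triangle. The pairs in one block have total weight at most $k/2$. Given $\emptyset\neq S\subsetneq U$, place each block on a side that contains at least half of its remaining plots. The size of the resulting cut in the split graph equals the weight of the pairs leaving $S$. Hence this weight is at least $\lambda$.

Let $y$ be the vector of weights multiplied by $2m/\lambda$. Consider two matroids on $E$. In the first, a set is independent if it is a union of $m$ forests. In the second, a set is independent if it has at most one pair from each triangle and at most $\ell$ pairs from each block; this is a laminar matroid. The $y$-weight is at most $1$ on a pair, at most $3m/\lambda\leq1$ on a triangle, and at most $mk/\lambda\leq\ell$ on a block. Therefore $\mathrm{rk}_2(F)\geq y(F)$ for all $F\subseteq E$.

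By the matroid union theorem, each $F\subseteq E$ has a subset $F'$ with $\mathrm{rk}_1(F)=|F\setminus F'|+m(|U|-c)$, where $c$ is the number of components of $(U,F')$. The pairs joining different components lie outside $F'$. If $c\geq2$, their $y$-weight is at least $(2m/\lambda)(\lambda c/2)=mc$. So $y(E\setminus F')\geq m(c-1)$ in all cases, and
$$\mathrm{rk}_1(F)+\mathrm{rk}_2(E\setminus F)\geq m(|U|-c)+y(E\setminus F')\geq m(|U|-1).$$
The matroid intersection theorem now gives a common independent set of size $m(|U|-1)$. It is a union of $m$ spanning trees with the stated properties.
\end{proof}

\begin{lemma}\label{lParity}
Let $G$, $m$ and $\ell$ be as in Lemma \ref{lTrees}. Consider a set of colours containing $0,1,\ldots,m$, and a map $\phi$ from the colours to $\mathbb F_2^m$ such that the vectors $\phi(0)+\phi(i)$, $1\leq i\leq m$, form a basis. For each block, prescribe a multiset of colours whose size is the degree of the block and which contains each of $0,\ldots,m$ at least $\ell$ times. Let $\beta_u\in\mathbb F_2^m$, $u\in U$, be such that $\sum_u\beta_u$ is the sum of $\phi$ over all these multisets. Then the plots can be coloured so that each block has its prescribed multiset, and the sum of $\phi$ over the plots of each treatment $u$ is $\beta_u$.
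\end{lemma}

\begin{proof}
Give the colours $0$ and $i$ to the two plots in each pair of the $i$-th tree, and complete each block arbitrarily to its prescribed multiset. For each $u$, write the difference between $\beta_u$ and the present sum at $u$ in the given basis. These differences add up to zero, so the set $U_i$ of treatments with non-zero $i$-th coordinate has even size. Some set of edges of the $i$-th tree has exactly $U_i$ as its set of vertices of odd degree. Exchange the two colours in each of these pairs. This adds $\phi(0)+\phi(i)$ precisely at the treatments in $U_i$, and it preserves the multisets. Doing so for every $i$ proves the lemma.
\end{proof}

For $m=3$, we use the colours $0,1,2,3,*$ and the map
\begin{equation}\label{ePhi}
\begin{gathered}
\phi(0)=(1,0,0),\qquad\phi(*)=(0,0,0),\\
\phi(1)=(0,1,0),\qquad\phi(2)=(0,0,1),\qquad\phi(3)=(0,1,1).
\end{gathered}
\end{equation}
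It satisfies the basis condition. A treatment has $\phi$-sum zero if and only if it has an even number of plots of colour $0$, and its numbers of plots of colours $1,2,3$ have the same parity.

\paragraph{Proof of Theorem \ref{tLinear}\\}
Since $s_u\equiv r_u(k+1)/2\pmod1$, it is enough to achieve $|s_u|\leq1/2$ for all $u$. Let $K$ be the set of the $k$ scores. For $k=2$, apply Lemma \ref{lPairing}(ii).

Let $3\leq k\leq36$. Apply Lemma \ref{lParity} with $m=1$, $\lambda=k$, $\ell=1$, $\phi(0)=1$, $\phi(1)=0$ and $\beta=0$. In each block, prescribe one plot of colour $1$ if $k$ is odd, and two if $k$ is even. The remaining plots, whose number is even and positive, have colour $0$. Then each treatment has an even number of plots of colour $0$. Lemma \ref{lPairing}(i) gives these plots the scores in $K\setminus\{0,\pm1/2\}$, with zero totals. The plots of colour $1$ receive the score $0$ if $k$ is odd, and the scores $\pm1/2$ by Lemma \ref{lPairing}(ii) if $k$ is even.

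Let $k\geq37$. If $k$ is odd, use Lemma \ref{lSumsets} with $n=k$ and put $K_i=X_i$. If $k$ is even, use it with $n=k/2$ and put $K_i=\{2x\pm1/2:x\in X_i\}$. In both cases $K_1,K_2,K_3$ are disjoint subsets of $K\setminus\{0\}$. Let $K_0$ consist of the other non-zero scores, so that $|K_0|\geq k/3-1$. The four sets are symmetric, and their sizes are even and at least $\lceil k/12\rceil$.

Apply Lemma \ref{lParity} with $m=3$, $\lambda=36$, $\ell=\lceil k/12\rceil$, the map \eqref{ePhi} and $\beta=0$. In each block, prescribe $|K_i|$ plots of colour $i$ and, if $k$ is odd, one plot of colour $*$. This multiset has $\phi$-sum zero, as required. Give the score $0$ to the plots of colour $*$. Give the scores in $K_0$ to the plots of colour $0$ by Lemma \ref{lPairing}(i), with one group in each block.

It remains to treat the colours $1,2,3$. Group their plots by block and colour. If $k$ is odd, Lemma \ref{lDigits} completes the arrangement, and all $s_u=0$. If $k$ is even, first assign values $z(e)=\pm1/2$ to all these plots by one application of Lemma \ref{lPairing}(ii), and halve the groups according to $z(e)$. Then obtain values $x(e)$ from Lemma \ref{lDigits}, and give $e$ the score $2x(e)+z(e)$. Each block uses each score once, and $|s_u|\leq1/2$ for all $u$.
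\qed

\paragraph{Proof of Theorem \ref{tGcd}\\}
(i) Write $k=gn$, where $g$ and $n$ are odd. We may split each treatment into $r_u/g$ new ones, and so assume that all replications equal $g$.

It suffices to assign integers $y(e)$ with $|y(e)|\leq(n-1)/2$ so that each value occurs $g$ times in each block and each treatment has total $0$. Indeed, the plots then form a $g$-regular bipartite graph between the treatments and the pairs (block, value). By K\H onig's theorem, it has a proper edge colouring by the integers $z(e)$ with $|z(e)|\leq(g-1)/2$. The scores $gy(e)+z(e)$ give a trend-free arrangement.

First, let $n\leq g$. Divide each block into $n$ groups of size $g$. A perfect matching between the treatments and the groups selects one plot of each treatment and $n$ plots of each block. Give these plots the value $0$. Each treatment has $g-1$ plots left. The values left in each block are $g-n$ zeros and $g$ copies of every non-zero value. Since $g-1$ and $g-n$ are even, Lemma \ref{lPairing}(i) completes the assignment.

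Now let $n>g\geq79$. Take $X_1,X_2,X_3$ from Lemma \ref{lSumsets}, and let $X_0$ consist of the other non-zero values. All four sizes are even and at least $n/12$. We claim that every bipartite graph with treatments of degree $g$ and blocks of degree $k$ has a colouring in which
\begin{enumerate}
\item[(a)] each block has $g|X_i|$ plots of colour $i$, for $i=0,1,2,3$, and $g$ plots of colour $*$;
\item[(b)] each treatment has $\phi$-sum zero, with $\phi$ given by \eqref{ePhi}.
\end{enumerate}
Given the claim, the values $y(e)$ are obtained from Lemma \ref{lPairing}(i) on colour $0$ and from Lemma \ref{lDigits} on colours $1,2,3$, with $y(e)=0$ on colour $*$.

We prove the claim by induction on the number of vertices, the empty graph being trivial. We reduce along a minimal set with a small cut, as is common in the theory of flows (cf.\ \citealp{Thomassen}). Let $\partial(W)$ be the number of edges leaving a vertex set $W$. Choose an inclusion-minimal non-empty $W$ with $\partial(W)<g$; it may be the whole vertex set. Let $p$ of the leaving edges start at blocks of $W$, and $p'$ at treatments of $W$. All degrees are multiples of $g$, so counting the edges inside $W$ from both sides gives $p\equiv p'\pmod g$. Hence $p=p'\leq(g-1)/2$.

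Match the leaving edges of the first kind to those of the second kind. Delete $W$, and replace each matched pair by one edge joining its two outer ends, which are a treatment and a block. The degrees outside $W$ are unchanged, so the new graph has a colouring satisfying (a) and (b). Give both edges of each matched pair the colour of the edge that replaced them.

It remains to colour the edges inside $W$. The set $W$ has at least two vertices, as all degrees are at least $g$. For $\emptyset\neq W'\subsetneq W$, minimality shows that the number of edges between $W'$ and $W\setminus W'$ is
$$\tfrac12\big(\partial(W')+\partial(W\setminus W')-\partial(W)\big)\geq(g+1)/2.$$
So the graph induced on $W$ satisfies the hypotheses of Lemma \ref{lTrees} with $m=3$, $\lambda=(g+1)/2$ and $\ell\leq6n$. For each block in $W$, prescribe the multiset in (a) minus the colours already used in that block. At most $p<g/2$ of its plots are coloured, so the quota of $*$ is not exceeded. Each of the other colours remains at least
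$$gn/12-g/2\geq79(n-6)/12\geq6n$$
times. Let $\beta_u$ be the $\phi$-sum of the plots of $u$ that are already coloured. The multiset in (a) has $\phi$-sum zero. Thus the prescribed multisets have the same total $\phi$-sum as the $p$ edges of the first kind, and by the matching this equals $\sum_{u\in W}\beta_u$. Lemma \ref{lParity} completes the colouring and the induction.

(ii) For $r=1$, take a single block. For $r\geq2$, choose $w>k$ with $rw\equiv1\pmod k$. Write the sequence $1,\ldots,w$ down $r$ times, delete the last term, and cut the result into consecutive blocks of size $k$. This design is binary. It is also connected. Indeed, for $i<w$, at least one of $i$ and $w+i$ is not a multiple of $k$, so the treatments $i$ and $i+1$ share a block. Treatment $w$ has replication $r-1$ and the others have replication $r$.

Take $k$ disjoint copies of this design, and add one block formed by the $k$ copies of treatment $w$. The result is connected and binary, with constant replication $r$. In any arrangement, the sum of $s_u$ over one copy equals the score of its plot in the added block. These $k$ scores cannot all be zero.
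\qed
\bigskip

For general trends we use the theorem of \cite{MSS} in its version for matrices of arbitrary rank. That version is due to Cohen, Bownik and \cite{Branden}, and it is stated as follows in Theorem 1.1 of \cite{Bownik}. If $Z_1,\ldots,Z_b$ are independent random non-negative definite matrices, each taking finitely many values, with $\sum_j\mathrm EZ_j\preceq I$ and $\mathrm E\,\tr(Z_j)\leq\epsilon$ for all $j$, then $\sum_jZ_j\preceq(1+\sqrt\epsilon)^2I$ with positive probability. Its use for finding a connected subgraph that takes a small share of every cut is known from the theory of thin trees (see \citealp{HarveyOlver}).

\begin{lemma}\label{lSelect}
For every integer $q\geq2$ there is $\delta(q)>0$ with the following property. Let $A_{B,i}$, $1\leq B\leq b$, $1\leq i\leq q$, be non-negative definite matrices with sum $A$, such that $\sum_i\tr(A^+A_{B,i})\leq\delta(q)$ for each $B$. Then there are indices $i_B$ with
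$$\frac1{2q}A\preceq\sum_BA_{B,i_B}\preceq\frac2qA.$$
\end{lemma}

\begin{proof}
Restricting to the column space of $A$ and changing coordinates, we may assume $A=I$. Choose $\delta=\delta(q)$ with $(1+\sqrt{q\delta})^2\leq1+1/(2q)$. Let $i_B$ be independent and uniform, and let $Z_B$ be the block diagonal matrix with blocks $qA_{B,i_B+j}$, $j=0,\ldots,q-1$, where indices are taken modulo $q$. Then $\sum_B\mathrm EZ_B=I$ and $\tr(Z_B)\leq q\delta$. So for some outcome, each of the $q$ sums $\sum_BA_{B,i_B+j}$ is at most $(1/q+1/(2q^2))I$. These sums add up to $I$, and hence each is at least $I/(2q)$.
\end{proof}

For a set $P$ of plots in one block, let
$$L_P=\sum_{\{e,f\}\subseteq P}(\one_{u(e)}-\one_{u(f)})(\one_{u(e)}-\one_{u(f)})^T.$$
Then $L=\sum_BL_B$ equals $kC$, and $L_B(S)=a_B(k-a_B)$. For a connected design, put $\omega(d)=\max_B\tr(L^+L_B)$. Clearly $\omega(d)\leq(k-1)\nu(d)/2$.

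\begin{lemma}\label{lThin}
Let $k\geq3$ and $q\geq3$, and let $d$ be connected with $\omega(d)\leq\delta(q)/4$. Then there are a family $\F$ of blocks and plots $e_B\in B$, $B\in\F$, such that
$$\sum_{B\in\F}L_{B\setminus\{e_B\}}\succeq\frac1{2q}L,\qquad\sum_{B\in\F}L_B\preceq\frac6qL.$$
\end{lemma}

\begin{proof}
In each block $B$, fix three distinct plots, and let $B_1,B_2,B_3$ be the sets obtained by deleting one of them. Every pair of plots of $B$ lies in some $B_i$, so $L_B\preceq\sum_iL_{B_i}\preceq3L_B$. Let $A_{B,i}=\diag(L_{B_i},L_B)$ for $i\leq3$, and $A_{B,i}=0$ for $3<i\leq q$. Their sum is $A=\diag(\tilde L,3L)$, where $L\preceq\tilde L\preceq3L$. Thus $\sum_i\tr(A^+A_{B,i})\leq4\omega(d)$. Apply Lemma \ref{lSelect}, put $\F=\{B:i_B\leq3\}$, and let $e_B$ be the plot missing from $B_{i_B}$.
\end{proof}

\paragraph{Proof of Theorem \ref{tCounts}\\}
Put $\Delta_t(S)=\sum_{u\in S}(n_{ut}-r_u/k)$. We show by induction on $k$ that there are $\omega_k,\gamma_k>0$ for which the conclusion holds whenever $d$ is connected, $\omega(d)\leq\omega_k$, and $|\Delta_t(S)|\leq\gamma_kL(S)$ for all $S$ and $t$. This implies the theorem.

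Let $q=12k^2$, and require $\gamma_k\leq1/(2k^2)$ and $\omega_k\leq\delta(q)/4$. If $k=2$, put $\F=\emptyset$. Otherwise take $\F$ and $e_B$ from Lemma \ref{lThin}. For $B\in\F$, give position $k$ to the plot $e_B$. In the other blocks, which we call free, we want to fill position $k$ so that treatment $u$ is used
$$m_u=n_{uk}-|\{B\in\F:u(e_B)=u\}|$$
times. Since $L(V)=0$, we have $\Delta_k(V)=0$, so $m(V)$ is the number of free blocks. Let $i(S)$ be the number of free blocks all of whose treatments lie in $S$. By Hall's theorem, it is enough to check that $m(S)\geq i(S)$ for every $S$; this includes $m_u\geq0$.

Call $B$ split if $0<a_B<k$. We have $\sum_{u\in S}n_{uk}=\sum_Ba_B/k+\Delta_k(S)$, and the blocks that are not split cancel in $m(S)-i(S)$. A split block satisfies $a_B/k\geq L_B(S)/k^2$ and $L_B(S)\geq1$. Therefore
\begin{align*}
m(S)-i(S)&\geq\sum_{B\text{ split}}\frac{a_B}k+\Delta_k(S)-|\{B\in\F:B\text{ split}\}|\\
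&\geq\Big(\frac1{k^2}-\gamma_k-\frac6q\Big)L(S)\geq0.
\end{align*}
So position $k$ can be filled with the prescribed counts. For $k=2$, the counts in position $1$ are then correct too.

For $k\geq3$, delete the plots in position $k$. The remaining design $d'$ has block size $k-1$ and replications $r_u-n_{uk}$. By the choice of the plots $e_B$, its matrix $L'$ satisfies $L/(2q)\preceq L'\preceq L$. Hence $d'$ is connected and $\omega(d')\leq2q\,\omega(d)$. For $t<k$, the deviations in $d'$ are $\Delta'_t=\Delta_t+\Delta_k/(k-1)$, and so
$$|\Delta_t'(S)|\leq2\gamma_kL(S)\leq4q\gamma_kL'(S).$$
If we also require $\omega_k\leq\omega_{k-1}/(2q)$ and $\gamma_k\leq\gamma_{k-1}/(4q)$, the induction hypothesis fills the other positions.
\qed

\paragraph{Proof of Theorem \ref{tGeneral}\\}
Necessity is part of Proposition \ref{pRho}. For $k=2$ the trend is zero or equivalent to the linear one, and sufficiency follows from Lemma \ref{lPairing}(i). Let $k\geq3$, and let $\rho=\rho(h)$ divide all $r_u$. Fix $z\in\mathbb Z^k$ with $\sum_tz_th(t)=0$ and $\sum_tz_t=\rho$. Choose $q\geq3$ so that
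$$\frac{6k^2}q\max_t|z_t-\rho/k|\leq\gamma_k.$$
Take $\epsilon(k,h)\leq\epsilon_k$ so small that Lemma \ref{lThin} applies with this $q$.

By the first inequality of that lemma, the blocks in $\F$ connect all treatments. So there is a spanning tree on $V$ in which the two ends of each edge share a block of $\F$. By the second inequality, at most $6L(S)/q=6kC(S)/q$ edges of this tree leave any set $S$.

Orient the tree. The integers $r_u/\rho$ have sum $bk/\rho$, which is a multiple of $k/\rho$. By removing leaves one at a time, we can therefore give the edges weights in $\{0,\ldots,k/\rho-1\}$ so that the net outflow $c_u$ at each vertex satisfies $c_u\equiv r_u/\rho\pmod{k/\rho}$. Then $|c(S)|\leq6k^2C(S)/q$ for all $S$. Define
$$n_{ut}=\frac{r_u-\rho c_u}k+c_uz_t.$$
These numbers are integers, and they satisfy $\sum_tn_{ut}=r_u$ and $\sum_tn_{ut}h(t)=0$. Moreover, $n_{ut}-r_u/k=c_u(z_t-\rho/k)$, so \eqref{eCounts} holds by the choice of $q$. Theorem \ref{tCounts} gives an arrangement with these counts, and it is trend-free.
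\qed

\paragraph{Proof of Proposition \ref{pExchange}\\}
We compare an optimal design with those obtained by changing the treatment of one plot. Exchange arguments of this kind are standard; see, e.g., \cite{Madan}. All matrices are regarded as operators on the space of contrasts.

For a plot $e$, let $\mu_e$ be the mean of $\one_{u(f)}$ over the other plots $f$ of its block. Put $\kappa=(k-1)/k$, $x_{e,u}=\sqrt\kappa(\one_u-\mu_e)$ and $x_e=x_{e,u(e)}$. Deleting $e$ gives the information matrix $C_e=C-x_ex_e^T$. Giving $e$ the treatment $u$ instead leads to $C_e+x_{e,u}x_{e,u}^T$. Also $\sum_ex_ex_e^T=C/\kappa$. Consequently, over all plots, the mean of $l_e=x_e^TC^+x_e$ is $\zeta$, and the mean of $\|C^+x_e\|^2$ is $\zeta\,\tr(C^+)/(v-1)$.

If $l_e<1$, then $C_e$ is non-singular, and we put $z_u=x_{e,u}^TC_e^+x_{e,u}$. Since $C^+\preceq C_e^+$ and $\one_u-\one_{u'}=(x_{e,u}-x_{e,u'})/\sqrt\kappa$, we have
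\begin{equation}\label{eNu}
\nu(d)\leq(4/\kappa)\max_uz_u\leq8\max_uz_u.
\end{equation}

Let $d$ be $D$-optimal, and choose $e$ with $l_e\leq\zeta$. After an exchange, the determinant is $(1+z_u)\det C_e$. Hence $z_u\leq z_{u(e)}=l_e/(1-l_e)$ for all $u$, and \eqref{eNu} gives $\nu(d)\leq9\zeta$. The same bound then holds for $MV$-optimal designs, by their definition.

Let $d$ be $A$-optimal. Every connected design has $\tr(C^+)\leq(v-1)\nu/2$, so comparison with a $D$-optimal design gives $\tr(C^+)\leq9(v-1)\zeta/2$. By averaging, some plot $e$ has both $l_e\leq2\zeta$ and $\|C^+x_e\|^2\leq9\zeta^2$. We have $\|x_{e,u}\|^2\leq2$, and thus $z_u^2\leq2\|C_e^+x_{e,u}\|^2$. Optimality and the Sherman--Morrison formula give
$$\frac{z_u^2}{2(1+z_u)}\leq\frac{\|C_e^+x_{e,u}\|^2}{1+z_u}\leq\tr(C_e^+)-\tr(C^+)=\frac{\|C^+x_e\|^2}{1-l_e}\leq10\zeta^2.$$
The left-hand side increases with $z_u$, and it is at least $10\zeta^2$ at $z_u=5\zeta$. So $z_u\leq5\zeta$, and \eqref{eNu} completes the proof.
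\qed

\paragraph{Proof of Theorem \ref{tOptimal}\\}
Let $d$ be a $\Phi$-optimal block design. In case (i), Propositions \ref{pLambda} and \ref{pExchange} give $\lambda(d)\geq\min\{k,36\}$, and Theorem \ref{tLinear} applies. In case (ii), Proposition \ref{pExchange} gives $\nu(d)\leq\epsilon(k,h)$, and Theorem \ref{tGeneral} applies. By \eqref{eInfo}, the two optimal values coincide. The $D$- and $A$-criteria are strictly isotonic. So an arrangement attains the common optimal value only if its block design is optimal and equality holds in \eqref{eInfo}.
\qed

\end{document}
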